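# A Randomized Projection-Like Method with Polynomial Rates for Pseudo Monotone Generalized Nash Equilibrium Problems on a Convex Body

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study generalized Nash equilibrium problems in $\mathbb{R}^n$ in which the players share an arbitrary convex body and the game mapping is Lipschitz continuous. The projection onto the moving constraint set is replaced by a random step. One player changes one coordinate within its own feasible set, using only its own partial derivative. There are no multipliers, barriers or joint projections, and the starting point is random with a bounded density.

For strongly monotone games, each iterate after the first $\widetilde O(n^4/\varepsilon^2)$ lies within distance $\varepsilon$ of the variational equilibrium with high probability. The hidden factor is polynomial in the conditioning of the problem, and the order in $\varepsilon$ is sharp for short steps of this kind. For pseudo monotone games, each player also remembers one earlier action and follows a common schedule. The whole sequence then converges almost surely to an equilibrium, and with high probability an $\varepsilon$-equilibrium is reached in polynomially many steps. The common solution assumption of earlier projection-like methods is not needed.

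**Keywords:** Complexity; Coordinate method; Nash equilibrium problem; Projection-like method; Quasi-variational inequality

## 1. Introduction

In a noncooperative game with a shared resource, the choices open to each player depend on what the others are doing. A player can usually tell which of its own moves are feasible and how they affect its own cost. It may know nothing else about the game. We ask whether this information is enough to reach an equilibrium, and how long that takes.

Let $N$ be a finite set of players, each controlling a block $x_i$ of the coordinates of $x\in\mathbb{R}^n$. Let $X\subseteq\mathbb{R}^n$ be the convex set of feasible profiles. Player $i$ solves

$$\min_{x_i}\ f_i(x_{-i},x_i)\quad\text{s.t.}\quad x_i\in K_i(x_{-i}):=\{y_i:(x_{-i},y_i)\in X\},\tag{1.1}$$

where $f_i$ is convex and differentiable in $x_i$. Put $F=(\nabla_{x_i}f_i)_{i\in N}$ and $K(x)=\prod_iK_i(x_{-i})$. The equilibria of (1.1) are the solutions of the quasi-variational inequality (see [1, 2])

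$$x\in K(x),\qquad\langle F(x),y-x\rangle\ge0\ \text{ for all }y\in K(x).\tag{1.2}$$

Projection onto $K(x)$ splits into one projection for each player, which makes it a natural tool for (1.2). In 2010, Zhang, Qu and Xiu [3] built projection-like methods on it. In 2022, Dechboon, Kumam and Chaipunya [4] added an inertial step. The analysis in [4] assumes that $F$ is pseudo monotone, that $K$ is weakly continuous, and that

$$S^*:=\Big\{x^*\in\bigcap_{x\in X}K(x):\ \langle F(x^*),y-x^*\rangle\ge0\ \text{ for all }y\in\bigcup_{x\in X}K(x)\Big\}$$

is nonempty. Convergence of the whole sequence further requires strict monotonicity at a cluster point. A related dual assumption is used in [5].

The condition $S^*\ne\emptyset$ is restrictive. If $x^*\in S^*$, then $(x^*_{-i},x_i)\in K(x)$ for every $x\in X$. Hence $x^*$ remains an equilibrium when each player is offered the whole projection of $X$ onto its own coordinates, so the coupling plays no role at $x^*$. The condition already fails in Harker's standard test problem (Example 4.1).

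Other methods avoid $S^*$ by solving the variational inequality on $X$ [6, 7], but they use more information. They project onto $X$, maintain shared or private multipliers [8, 9], or work with the violation of the constraints [10]. Sachs et al. [11] asked for convergence with every iterate feasible. They obtained it for a class of games with an interior equilibrium, when the players exchange sets of intended actions.

A different line of work studies random unilateral revisions, such as Blume's logit rule [12]. Resampling one coordinate at a time in a convex body is known to mix in polynomial time [13–16], and sampling at low temperature solves convex minimization problems [17]. These bounds concern reversible chains with a known stationary law. In a game without a potential, neither property is available.

In this paper, we prove polynomial bounds for such revisions in games. Suppose that $X$ contains a ball of radius $r$ and has diameter at most $D$, that $F$ is $L$-Lipschitz, and that $G$ bounds both $\|F\|$ and $LD$. From a random start with a bounded density, we obtain the following.

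* If $F$ is $\mu$-strongly monotone, a memoryless rule is within distance $\varepsilon$ of the variational equilibrium, with high probability, at each step after the first
$$\widetilde O\Big(n^4\,(D/r)^2\,(L/\mu)^6\,\big(G/(\mu\varepsilon)\big)^2\Big).$$
Here $\widetilde O$ hides logarithms (Theorem 3.5).
* If $F$ is only pseudo monotone, a version with one remembered action and a common schedule converges almost surely. With high probability, it reaches an $\varepsilon$-equilibrium in a number of steps polynomial in $n$, $D/r$, $G/(Lr)$ and $GD/\varepsilon$, up to logarithms (Theorem 3.7).

No smoothness or polyhedral structure of $X$ is assumed. Polynomial rates are classical when one may project onto $X$. We are not aware of an earlier polynomial bound for games without a potential when each player uses only its own gradient and its own current feasible set.

The proof borrows several ideas. The weighted norm estimate follows the pattern of Nash [18] and Davies [19], and dissipation is used to absorb local errors as in [20]. Moves proportional to the distance from the boundary are in the spirit of [15]. The outer loop for pseudo monotone games is the inexact proximal point method [21, 22]. The new ingredients are Lemmas 3.1–3.3, which control the nonreversible chain near the boundary of an arbitrary convex body.

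Section 2 collects definitions and tools. Section 3 contains the algorithms and their analysis. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_1,\dots,e_n$ for the standard basis, and $F_j$ for the $j$th coordinate of $F$. From now on, $j$ indexes coordinates and $k$ indexes iterations. The set $X$ is compact and convex with nonempty interior.

**Definition 2.1.** A mapping $F:X\to\mathbb{R}^n$ is

(a) **$\mu$-strongly monotone**, where $\mu>0$, if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in X$;

(b) **monotone** if this inequality holds with $\mu=0$;

(c) **pseudo monotone** if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for all $x,y\in X$.

**Definition 2.2.** For $x\in X$, let $\operatorname{gap}(x):=\max_{y\in X}\langle F(x),x-y\rangle$. We call $x$ a **variational equilibrium** if $\operatorname{gap}(x)=0$, and an **$\varepsilon$-equilibrium** if $\operatorname{gap}(x)\le\varepsilon$.

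By convexity of the costs, no player can save more than $\operatorname{gap}(x)$ by a feasible deviation from $x$. In particular, a variational equilibrium solves (1.1).

**Lemma 2.3** ([7]). *If $F$ is continuous, a variational equilibrium exists. It is unique if $F$ is also strongly monotone.*

**Lemma 2.4** ([23]). *(a) (Efron–Stein) Under a product probability measure, $\operatorname{Var}v\le\sum_j\mathbb{E}(v-\mathbb{E}_jv)^2$, where $\mathbb{E}_j$ averages over the $j$th coordinate.*

*(b) (Hoeffding) If $Y$ has independent centered coordinates in $[-h/2,h/2]$, then $1\le\mathbb{E}e^{\langle a,Y\rangle}\le e^{\|a\|^2h^2/8}$.*

The next inequality is standard in the study of Beckner inequalities (cf. [24]).

**Lemma 2.5.** *Let $f\ge0$ be a random variable with $\mathbb{E}f^p<\infty$, where $p=1+s$ and $0<s\le1$. Then $(\mathbb{E}f)^p\le\mathbb{E}f^p-s\operatorname{Var}(f^{p/2})$.*

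*Proof.* Put $g=f^{p/2}$. By the Hölder and Young inequalities,
$$(\mathbb{E}f)^p=\|g\|_{2/p}^2\le\|g\|_1^{2s}\|g\|_2^{2-2s}\le s\|g\|_1^2+(1-s)\|g\|_2^2.\qquad\square$$

The depth $d(x):=\operatorname{dist}(x,\partial X)$ is concave and $1$-Lipschitz on $X$. Therefore, for almost every $x\in X$,

$$\langle\nabla d(x),y-x\rangle\ge d(y)-d(x)\quad\text{for all }y\in X.\tag{2.1}$$

We also use the change of variables formula for injective Lipschitz maps [25].

## 3. Main results

Throughout this section we assume the following.

(A1) $X\subseteq\mathbb{R}^n$ is compact and convex, has diameter at most $D$, and contains a ball of radius $r>0$ with center $x^\circ$. We put $\Lambda=D/r\ge2$.

(A2) $F$ is $L$-Lipschitz on $X$ with $L>0$, and $G\ge\max\{LD,\ \sup_X\|F\|\}$.

---

**Algorithm 1** A Randomized Projection-Like Method

**Initialization:** Take $\beta>0$, $h>0$ and a random point $x_0\in X$.

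**Step:** Given the current point $x$:

1. Draw $j$ uniformly from $\{1,\dots,n\}$ and $\xi$ uniformly from $[-h/2,h/2]$.
2. Let $I=\{t:\ |t-\xi|\le h/2,\ x+te_j\in X\}$.
3. Draw $t\in I$ with density proportional to $e^{-\beta F_j(x)t}$, taking $t=0$ if $I=\{0\}$.
4. Move to $x+te_j$.

---

The player $i$ who owns coordinate $j$ can carry out this step knowing only its own action, $F_j(x)$ and $K_i(x_{-i})$. Every iterate belongs to $X$.

We first treat a $\mu$-strongly monotone $F$, with variational equilibrium $x^*$. Put
$$\kappa=L/\mu\ge1,\qquad\Gamma=G\sqrt{\beta/\mu},\qquad\eta=\beta Gh,$$
and suppose that

$$\beta\mu r^2\ge C_0n,\qquad\eta\le\frac1{C_0\,n\Lambda\kappa^3}.\tag{3.1}$$

We shall fix three absolute constants, in this order: a small $\theta\in(0,1]$, a large $C_1$, and a large $C_0\ge C_1$. In Lemmas 3.1–3.3, the symbols $C$ and $O(\cdot)$ denote absolute constants that do not depend on these three.

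**Normalization.** In Lemmas 3.1–3.3 we replace $x$ by $\sqrt{\beta\mu}\,(x-x^*)$ and $F$ by $\sqrt{\beta/\mu}\,F$. The letters $X,x^\circ,r,D,h$ then denote the rescaled objects, and the algorithm runs with $\beta=1$. Write $F=a+b(x)$ with $a=F(0)$. Then $0\in X$, the map $b$ is $\kappa$-Lipschitz with $b(0)=0$, and for $x\in X$,

$$\langle a,x\rangle\ge0,\quad\langle b(x),x\rangle\ge\|x\|^2,\quad\|a\|\le\Gamma,\quad\sqrt{C_0n}\le r\le\kappa D\le\Gamma,\quad\sqrt n\,h\le\Gamma h=\eta.\tag{3.2}$$

Let $d\omega=e^{-\langle a,x\rangle}dx$ on $X$, and let $\|\cdot\|_\omega$ be the norm of $L^2(\omega)$.

For $o\in[0,h)^n$, the grid $o+h\mathbb{Z}^n$ divides space into cubes. A *$j$-cell* is the intersection of $X$ with a segment of length $h$ that crosses one cube in the direction $e_j$. It is *full* if the whole segment lies in $X$. Drawing $\xi$ in Algorithm 1 is equivalent to drawing $o$ uniformly and taking the $j$-cell of $x$. We denote the midpoint of the segment by $m$ and use the coordinate $\tau=x_j-m_j\in[-h/2,h/2]$ on the cell.

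Let $E$ and $\operatorname{Var}$ denote conditional expectation and variance under $\omega$, given the $j$-cell. They depend on $j$ and $o$. For a function $g$ of $(j,o,x)$, define
$$\langle\!\langle g\rangle\!\rangle=\sum_{j=1}^n\frac1{h^n}\int_{[0,h)^n}\int_Xg\,d\omega\,do,\qquad\mathcal{E}(v)=\langle\!\langle(v-Ev)^2\rangle\!\rangle=\langle\!\langle\operatorname{Var}v\rangle\!\rangle.$$
Finally, put
$$V(x)=\tfrac12\|x\|^2,\qquad B=\{x\in X:\ d(x)<4\sqrt n\,h\}.$$

The first lemma says that a function cannot concentrate in the boundary layer $B$ unless it varies within cells. This holds even near corners, where cells can be arbitrarily short.

**Lemma 3.1.** *For every $v\in L^2(\omega)$,*
$$\int_Bv^2\,d\omega\le256\,n\Lambda\big(\eta\|v\|_\omega^2+\|v\|_\omega\,\mathcal{E}(v)^{1/2}\big).$$

*Proof.* Let $\sigma(x)=\min\{d(x)/(8\sqrt n),\,h/2\}$, and let $\Pi_j$ be the projection onto the first $j$ coordinates. Define
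$$T_j(x)=x+\frac{\sigma(x)}D\,\Pi_j(x^\circ-x),\qquad j=0,\dots,n.$$
Since $\|T_jx-x\|\le\sigma(x)\le d(x)$, each $T_j$ maps $X$ into $X$. The map $x\mapsto T_jx-x$ is $\frac14$-Lipschitz, so $T_j$ is injective. Almost everywhere,
$$\det\nabla T_j=\Big(1-\frac\sigma D\Big)^j\Big(1+\frac{\langle\nabla\sigma,\Pi_j(x^\circ-x)\rangle}{D-\sigma}\Big).$$
By (3.2), both the first factor and $e^{-\langle a,T_jx-x\rangle}$ are at least $1-\eta/2$. The second factor is at least $3/4$. Changing variables gives

$$\int g\circ T_j\,d\omega\le2\int g\,d\omega\quad\text{for all }g\ge0.\tag{3.3}$$

Outside $B$ we have $\nabla\sigma=0$ almost everywhere. On $B$, (2.1) gives
$$\langle\nabla\sigma,x^\circ-x\rangle\ge\frac{r-4\sqrt nh}{8\sqrt n}\ge\frac r{16\sqrt n}.$$
Thus, for $j=n$, the second factor is at least $1+\gamma1_B$, where $\gamma=1/(16\sqrt n\Lambda)$. Hence

$$(1-\eta)\int(1+\gamma1_B)(v\circ T_n)^2\,d\omega\le\|v\|_\omega^2.\tag{3.4}$$

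The points $T_jx$ and $T_{j-1}x$ differ only in coordinate $j$, and by at most $h/2$. They therefore lie in the same $j$-cell for at least half of the offsets $o$. For those offsets, $Ev$ has the same value at both points. It follows that
$$\big(v(T_jx)-v(T_{j-1}x)\big)^2\le\frac4{h^n}\int\Big((v-Ev)^2(T_jx)+(v-Ev)^2(T_{j-1}x)\Big)\,do.$$
By (3.3) and the Cauchy–Schwarz inequality, $\|v\circ T_n-v\|_\omega^2\le16n\,\mathcal{E}(v)$.

Now multiply the inequality $v^2\le(v\circ T_n)^2+2|v|\,|v-v\circ T_n|$ by $1+\gamma1_B$ and integrate. By (3.4),
$$\|v\|_\omega^2+\gamma\int_Bv^2\,d\omega\le(1+2\eta)\|v\|_\omega^2+16\sqrt n\,\|v\|_\omega\mathcal{E}(v)^{1/2}.$$
This proves the claim. □

Unlike a projection onto $X$, a unilateral move at the boundary can increase the distance to the equilibrium. The next lemma bounds this effect on average, using the convexity of $X$.

**Lemma 3.2.** *For every $v\in L^2(\omega)$,*
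$$\begin{aligned}\langle\!\langle v^2(EV-V)\rangle\!\rangle\le{}&h^2\int\Big(Cn-\tfrac1{12}\langle a,x\rangle1_{X\setminus B}\Big)v^2\,d\omega\\&+Ch\,\mathcal{E}(v)^{1/2}\Big(\int(\eta^2+1_B)(1+\|x\|^2)v^2\,d\omega\Big)^{1/2}.\end{aligned}$$

*Proof.* Put $u=v^2$, extended by zero outside $X$. For the $j$-cell with midpoint $m$, let
$$\omega_j(m)=\frac1h\int_{\text{cell}}e^{-\langle a,x\rangle}d\tau,\qquad c_j(m)=E\big((u-Eu)\tau\big).$$
If $g$ is constant on cells, Fubini's theorem gives $\langle\!\langle g\rangle\!\rangle=\sum_j\int g\,\omega_j\,dm$. On a cell we have $V=V(m)+m_j\tau+\tau^2/2$. Therefore

$$\langle\!\langle u(EV-V)\rangle\!\rangle\le nh^2\|v\|_\omega^2-\sum_j\int m_j\,\omega_jc_j\,dm.\tag{3.5}$$

We compare the last sum with an exact divergence.

Let $\varphi=\min\{1,(d/(\sqrt nh)-1)_+\}$ on $X$ and $\varphi=0$ elsewhere. Consider the Lipschitz vector field $Z(x)=\varphi(x)e^{-\langle a,x\rangle}x$. Taking $y=0$ in (2.1) gives $\langle\nabla d(x),x\rangle\le d(x)$, so $\langle\nabla\varphi(x),x\rangle\le2$. Consequently,
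$$\operatorname{div}Z\le e^{-\langle a,x\rangle}\big(n+2-\varphi\,\langle a,x\rangle\big)\quad\text{a.e.}$$

Let $Y$ have independent coordinates with density $6h^{-3}(h^2/4-\tau^2)_+$. Then $\|Y\|\le\sqrt nh/2$ and $|\langle a,Y\rangle|\le1$. The function $\varphi\,\langle a,\cdot\rangle$ is nonnegative, and $\varphi(x+Y)=1$ for $x\in X\setminus B$. Using $\mathbb{E}e^{-\langle a,Y\rangle}\ge1$, we obtain

$$\mathbb{E}\operatorname{div}Z(x+Y)\le e^{-\langle a,x\rangle}\big(Cn-\langle a,x\rangle1_{X\setminus B}(x)\big),\qquad x\in X.\tag{3.6}$$

Write $Y^j=Y-Y_je_j$, and define
$$\Psi_j(m)=\mathbb{E}Z_j(m+Y^j),\qquad u_j(m)=\frac1h\int_{-h/2}^{h/2}\tau\,u(m+\tau e_j)\,d\tau.$$
Integration by parts in $Y_j$ gives
$$\mathbb{E}\,\partial_jZ_j(x+Y)=-\frac{12}{h^3}\int_{-h/2}^{h/2}\tau\,\Psi_j(x-\tau e_j)\,d\tau.$$
Multiplying by $u(x)$, integrating and summing over $j$, we find

$$-\sum_j\int\Psi_ju_j\,dm=\frac{h^2}{12}\int u(x)\,\mathbb{E}\operatorname{div}Z(x+Y)\,dx.\tag{3.7}$$

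It remains to compare $\Psi_ju_j$ with $m_j\omega_jc_j$. We have
$$\Psi_j(m)=m_je^{-\langle a,m\rangle}\chi_j(m),\qquad\chi_j(m)=\mathbb{E}\big(\varphi(m+Y^j)e^{-\langle a,Y^j\rangle}\big).$$
By Lemma 2.4(b), $0\le\chi_j\le2$, and $\chi_j=1+O(\eta)$ unless the cell is contained in $B$.

If $\chi_j(m)\ne0$, the cell is full. On a full cell, $\int\tau\,d\tau=0$ and $e^{-\langle a,m\rangle}=(1+O(\eta))e^{-\langle a,x\rangle}$. Hence
$$e^{-\langle a,m\rangle}u_j=\omega_j\big(c_j+O(\eta h)\,E|u-Eu|\big).$$
Since $|c_j|\le hE|u-Eu|$, every cell satisfies
$$|m_j\omega_jc_j-\Psi_ju_j|\le Ch\,\big(\eta+1_{\{\text{cell}\,\subseteq B\}}\big)\,|m_j|\,\omega_j\,E|u-Eu|.$$

Comparing two independent points of the cell shows that $E|u-Eu|\le3(\operatorname{Var}v\cdot Ev^2)^{1/2}$. Also, $m_j^2\le2x_j^2+h^2$ on the cell, and $nh^2\le1$. By the Cauchy–Schwarz inequality, $\sum_j\int|m_j\omega_jc_j-\Psi_ju_j|\,dm$ is at most the last term in the statement. Combining this with (3.5)–(3.7) completes the proof. □

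We measure progress by a weighted $L^p$ norm with $p$ slightly larger than $1$. Put
$$s=\theta^2/\kappa^2,\qquad p=1+s,\qquad w=e^{\theta V},\qquad\Phi(f)=\int f^pw\,d\omega.$$

**Lemma 3.3.** *The constants $\theta,C_1,C_0$ can be chosen so that $\theta C_1\ge\log256$ and the following holds. Let $f\,d\omega$ be the law of an iterate, with $\Phi(f)<\infty$, and let $f^+d\omega$ be the law of the next one. Then, for every $M\in[C_1n,\Gamma^2]$,*
$$\Phi(f^+)\le\Phi(f)-\frac{\theta h^2M}n\Big(\frac{\Phi(f)}{128}-e^{4\theta M}h^{-ns}\Big).$$

*Proof.* Put $v=(f^pw)^{1/2}$, so that $\Phi(f)=\|v\|_\omega^2$.

*Step 1: reduction to cells.* Given $j$ and $o$, the new iterate has $\omega$-density $(Ef)q$. On each cell, $q$ is an average of the functions $e^{-b_j(y)\tau}/Ee^{-b_j(y)\tau}$ over the starting points $y$ in that cell. In particular, $Eq=1$. Since $f^+$ is the mean of these densities over $j$ and $o$, convexity and Lemma 2.5 give

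$$n\Phi(f^+)\le\langle\!\langle(Ef)^pE(q^pw)\rangle\!\rangle\le\Big\langle\!\!\Big\langle v^2\,\frac{E(q^pw)}w\Big\rangle\!\!\Big\rangle-s\,\langle\!\langle E(q^pw)\operatorname{Var}(f^{p/2})\rangle\!\rangle.\tag{3.8}$$

*Step 2: expansion on one cell.* Fix a point $x$ of the cell, and set
$$\hat\tau=\tau-E\tau,\qquad P_j=|b_j(x)|+\kappa h,\qquad R_j=|x_j|+h.$$
By (3.2), $hP_j\le2\eta$ and $hR_j\le2\eta$. The function $b_j$ varies by at most $\kappa h$ on the cell. Taylor's formula gives, uniformly on the cell,

$$q=1-b_j(x)\hat\tau+O(\eta hP_j+\kappa h^2),\qquad\frac w{Ew}=1+\theta x_j\hat\tau+O(\theta\eta hR_j+\theta h^2).\tag{3.9}$$

Moreover, $q^p-1=p(q-1)+O(s(q-1)^2)$, so $Eq^p=1+O(sh^2P_j^2)$. If $x\notin B$, the cell is full and its conditional law is uniform up to a factor $1+O(\eta)$. In all cases, therefore,
$$E\hat\tau^2=\frac{h^2}{12}+O\big(h^2(\eta+1_B(x))\big).$$
We insert these estimates in
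$$\frac{E(q^pw)}{Ew}=Eq^p+E\Big((q^p-1)\Big(\frac w{Ew}-1\Big)\Big).$$
We then multiply by
$$\frac{Ew}{w(x)}=1+\theta(EV-V(x))+O(\theta^2h^2R_j^2),$$
which is $1+O(\eta)$. The result is

$$\frac{E(q^pw)}{w(x)}\le1+\theta(EV-V(x))-\frac{p\theta h^2}{12}\,b_j(x)x_j+Ch^2\alpha_j,\tag{3.10}$$

where
$$\alpha_j=sP_j^2+\theta^2R_j^2+(\eta+1_B)P_jR_j+hP_j+\kappa hR_j.$$
We have $\sum_jP_j^2\le2\kappa^2(1+\|x\|^2)$, $\sum_jR_j^2\le2(1+\|x\|^2)$ and $\sqrt nh\le\eta$. Hence

$$\sum_j\alpha_j\le C(\theta^2+\kappa\eta+\kappa1_B)(1+\|x\|^2).\tag{3.11}$$

For the last term of (3.8), note that $E(q^pw)\ge Ew/2$. The decomposition $v=f^{p/2}(Ew)^{1/2}+v\,(1-(Ew/w)^{1/2})$ gives

$$\operatorname{Var}v\le2\,Ew\,\operatorname{Var}(f^{p/2})+C\theta^2h^2E(R_j^2v^2).\tag{3.12}$$

*Step 3: summation.* By (3.8), (3.10)–(3.12) and $\langle b(x),x\rangle\ge\|x\|^2$,
$$\begin{aligned}n\big(\Phi(f^+)-\Phi(f)\big)\le{}&\theta\langle\!\langle v^2(EV-V)\rangle\!\rangle-\frac s4\mathcal{E}(v)\\&+h^2\int\Big(-\frac\theta{12}\|x\|^2+C(\theta^2+\kappa\eta+\kappa1_B)(1+\|x\|^2)\Big)v^2\,d\omega.\end{aligned}$$
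We apply Lemma 3.2. Since $\theta^2/s=\kappa^2$, Young's inequality bounds $\theta$ times the last term of that lemma by
$$\frac s8\mathcal{E}(v)+C\kappa^2h^2\int(\eta^2+1_B)(1+\|x\|^2)v^2\,d\omega.$$
Apart from the terms supported on $B$, the total coefficient of $1+\|x\|^2$ is now at most $C(\theta^2+\kappa^2\eta)$. Fix $\theta$ small, and require $C_0$ to be large, so that this is at most $\theta/48$. With $U=\|x\|^2+\langle a,x\rangle1_{X\setminus B}$, we get
$$n\big(\Phi(f^+)-\Phi(f)\big)\le-\frac s8\mathcal{E}(v)+\theta h^2\int\Big(Cn-\frac U{16}\Big)v^2\,d\omega+C\kappa^2h^2\int_B(1+\|x\|^2)v^2\,d\omega.$$

Fix $C_1\ge\max\{64C,\ \theta^{-1}\log256\}$. Put
$$\Omega=\{x\in X\setminus B:\ U(x)\le M\},\qquad\nu=(M+\|x\|^2)^{1/2}\,v.$$
Since $U\ge\|x\|^2$ on $X$, and $U>M$ outside $\Omega\cup B$, we have
$$Cn-\frac U{16}\le-\frac{M+\|x\|^2}{64}+M1_{\Omega\cup B}.$$
Therefore

$$n\big(\Phi(f^+)-\Phi(f)\big)\le-\frac s8\mathcal{E}(v)-\frac{\theta h^2}{64}\|\nu\|_\omega^2+C\kappa^2h^2\int_B\nu^2\,d\omega+\theta h^2M\int_\Omega v^2\,d\omega.\tag{3.13}$$

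*Step 4: the boundary layer.* The function $(M+\|x\|^2)^{1/2}$ is $1$-Lipschitz and takes values in $[1,\sqrt2\,\Gamma]$. Thus
$$\mathcal{E}(\nu)\le4\Gamma^2\mathcal{E}(v)+2nh^2\|v\|_\omega^2\le4\Gamma^2\mathcal{E}(v)+2\eta^2\|\nu\|_\omega^2.$$
We apply Lemma 3.1 to $\nu$ and use (3.1). For large $C_0$,

$$\begin{aligned}C\kappa^2h^2\int_B\nu^2\,d\omega&\le Cn\Lambda\kappa^2\eta\Big(h^2\|\nu\|_\omega^2+h\|\nu\|_\omega\mathcal{E}(v)^{1/2}\Big)\\&\le\frac C{C_0}\Big(h^2\|\nu\|_\omega^2+\frac{\mathcal{E}(v)}{\kappa^2}\Big)\le\frac{\theta h^2}{128}\|\nu\|_\omega^2+\frac s{16}\mathcal{E}(v).\end{aligned}\tag{3.14}$$

*Step 5: the set $\Omega$.* Fix $o$, and let $Q$ be a grid cube that meets $\Omega$. Then $Q\subseteq X$, and on $Q$ we have $V\le2M$ and $\langle a,x\rangle\le2M$. The restriction of $\omega$ to $Q$ is a product measure. By Lemma 2.4(a),
$$\int_Qv^2\,d\omega\le\sum_j\int_Q(v-Ev)^2\,d\omega+\frac1{\omega(Q)}\Big(\int_Qv\,d\omega\Big)^2.$$
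Since $p/2\le1$, Jensen's inequality bounds the last term by
$$e^{2\theta M}\omega(Q)^{-s}\Big(\int_Qf\,d\omega\Big)^p\le e^{4\theta M}h^{-ns}\int_Qf\,d\omega.$$
Summing over $Q$ and averaging over $o$, we obtain

$$\int_\Omega v^2\,d\omega\le\mathcal{E}(v)+e^{4\theta M}h^{-ns}.\tag{3.15}$$

Finally, $\theta h^2M\le\eta^2\le s/16$ for large $C_0$, and $\|\nu\|_\omega^2\ge M\Phi(f)$. Substituting (3.14) and (3.15) into (3.13) proves the lemma. □

The constants $\theta,C_1,C_0$ are now fixed, and we return to the original units. For a random point $x\in X$ with Lebesgue density $\rho$, define
$$H(x)=\frac1s\log\int(D^n\rho)^s\rho\,dx.$$
This quantity is unchanged by the normalization, and it has three properties that we use below.

* It is nonnegative, by Hölder's inequality and $\operatorname{vol}X\le D^n$.
* If $\rho\le\Delta^{-n}$, then $H\le n\log(D/\Delta)$.
* Conditioning on an event of probability $\pi$ increases $H$ by at most $(p/s)\log(1/\pi)$.

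**Lemma 3.4.** *Let $F$ be $\mu$-strongly monotone and let (3.1) hold. Suppose that $H(x_0)<\infty$ and that $\|x_0-x^*\|\le R$ almost surely. Put*
$$\lambda=n\log\frac Dh,\qquad k_0=2\Big\lceil\frac{1280\,n\log(5\Gamma^2)}{\beta\mu h^2}\Big\rceil.$$
*There is an absolute constant $C_2$ such that the iterates of Algorithm 1 satisfy the following for every $\zeta\ge0$.*

*(a) For every $k$, with probability at least $1-e^{-\zeta}$,*
$$\beta\mu\|x_k-x^*\|^2\le C_2\big(\lambda+\zeta+H(x_0)+\beta GR\big).$$

*(b) If $H(x_0)\le\Gamma^2$ and $k\ge k_0$, then $\beta\mu\|x_k-x^*\|^2\le C_2(\lambda+\zeta)$ with probability at least $1-e^{-\zeta}$.*

*(c) If $k\ge k_0$, then $H(x_k)\le\max\{H(x_0),\,C_2\kappa^2\lambda\}$.*

*Proof.* We work in the normalized variables. Let $\rho_k\,dx=f_k\,d\omega$ be the law of $x_k$, and put $J_k=\theta^{-1}\log(h^{ns}\Phi(f_k))$. Observe that
$$\Phi(f_k)=\int\rho_k^p\,e^{s\langle a,x\rangle+\theta V}dx.$$
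Both $\langle a,x\rangle$ and $V$ are nonnegative. Expressed in the original units, each is at most $\beta G\|x-x^*\|\le\Gamma^2$. Hence

$$s\big(H(x_k)-\lambda\big)\le\theta J_k,\qquad\theta J_0\le s\big(H(x_0)-\lambda\big)+2\theta\min\{\beta GR,\Gamma^2\}.\tag{3.16}$$

Let $y=\max\{J_k,5C_1n\}$ and $M=\min\{y/5,\Gamma^2\}$. The bound in Lemma 3.3 is increasing in $\Phi(f)$, and $e^{4\theta M}\le e^{\theta y}/256$. Therefore

$$J_{k+1}\le y-\frac{h^2}{1280\,n}\min\{y,5\Gamma^2\}.\tag{3.17}$$

In particular, $\max\{J_k,5C_1n\}$ never increases. Starting from a value at most $5\Gamma^2$, the sequence falls to at most $5C_1n$ within $k_0/2$ steps. If instead it stays above $5\Gamma^2$ for $k_0/2$ steps, it loses at least $2\Gamma^2$. Thus, for $k\ge k_0$,

$$J_k\le\max\{5C_1n,\ J_0-2\Gamma^2\},\qquad\text{and}\qquad J_k\le5C_1n\ \text{ if }J_0\le5\Gamma^2.\tag{3.18}$$

Since $\lambda\ge n$, part (c) follows from (3.16) and (3.18).

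By Hölder's inequality, for every $t$,
$$\mathbb{P}\big(V(x_k)\ge t\big)^p\le D^{ns}\int_{\{V\ge t\}}\rho_k^p\,dx\le\exp(\theta J_k+s\lambda-\theta t).$$
So $V(x_k)\le J_k+\lambda+2\zeta/\theta$ with probability at least $1-e^{-\zeta}$. By (3.16), $J_0\le H(x_0)+2\min\{\beta GR,\Gamma^2\}$. Part (a) now follows from $J_k\le\max\{J_0,5C_1n\}$, and part (b) follows from (3.18). □

From now on, $x_0$ has a density bounded by $\Delta^{-n}$. For example, the players may draw their coordinates independently and uniformly from a cube of side $\Delta$ contained in $X$. Given $0<\varepsilon\le r$ and $0<\delta<1$, we choose

$$\Theta=\frac{nGD}{\mu\varepsilon\Delta\delta},\qquad\beta=\frac{A\,n\log\Theta}{\mu\varepsilon^2},\qquad h=\frac1{C_0\,n\Lambda\kappa^3\beta G},\tag{3.19}$$

where $A$ is a sufficiently large absolute constant.

**Theorem 3.5.** *Suppose that (A1) and (A2) hold and that $F$ is $\mu$-strongly monotone, with variational equilibrium $x^*$. Let $0<\varepsilon\le r$ and $0<\delta<1$. Run Algorithm 1 with the parameters (3.19) from a point with density at most $\Delta^{-n}$. Then*
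$$\mathbb{P}\big(\|x_k-x^*\|\le\varepsilon\big)\ge1-\delta\quad\text{for every }k\ge k_0,$$
*where*
$$k_0=O\Big(n^4\Lambda^2\kappa^6\Big(\frac G{\mu\varepsilon}\Big)^2\log^2\Theta\Big).$$

*Proof.* Since $\Delta\le D$, we have $\Theta\ge nG/(\mu\varepsilon)\ge n\kappa\Lambda\ge2$. Condition (3.1) therefore holds for large $A$. Furthermore,
$$\Gamma^2=An\Big(\frac G{\mu\varepsilon}\Big)^2\log\Theta\le A\Theta^3,\qquad\frac Dh\le C_0n\Lambda\kappa^3\Gamma^2\le C_0A\Theta^8.$$
As $\beta\mu h^2=\eta^2/\Gamma^2$, the number $k_0$ of Lemma 3.4 has the stated order. We also obtain

$$\lambda\le Cn\log(A\Theta),\qquad\log k_0\le C\log(A\Theta),\tag{3.20}$$

with $C$ independent of $A$.

We have $H(x_0)\le n\log\Theta\le\Gamma^2$, so Lemma 3.4(b) applies with $\zeta=\log\Theta\ge\log(1/\delta)$. For large $A$, (3.20) gives $C_2(\lambda+\zeta)\le An\log\Theta=\beta\mu\varepsilon^2$. □

A fixed regularization extends the memoryless rule to monotone games.

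**Corollary 3.6.** *Suppose that (A1) and (A2) hold and that $F$ is monotone. Let $z\in X$, $0<\varepsilon\le LDr$, $0<\delta<1$ and $\mu=\varepsilon/(2D^2)$. Apply Algorithm 1 to $F(x)+\mu(x-z)$, from a point with density at most $\Delta^{-n}$. For suitable $\beta$ and $h$, we have $\mathbb{P}(\operatorname{gap}(x_k)\le\varepsilon)\ge1-\delta$ for every $k$ beyond a polynomial in $n$, $\Lambda$, $GD/\varepsilon$ and $\log(D/(\Delta\delta))$.*

*Proof.* The regularized mapping is $\mu$-strongly monotone and satisfies (A2) with constants $2L$ and $2G$. At its variational equilibrium, the gap for $F$ is at most $\mu D^2=\varepsilon/2$. The gap for $F$ is Lipschitz on $X$ with constant $G+LD\le2G$. Apply Theorem 3.5 with accuracy $\varepsilon/(4G)$. □

For pseudo monotone games, we let each player remember a rounded copy of one of its earlier actions.

---

**Algorithm 2** The Method with One Remembered Action

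**Initialization:** Take $0<\delta<1$ and a random point $x^{(0)}\in X$ with density at most $\Delta^{-n}$.

**Stage $\ell=1,2,\dots$:**

1. Put $\varepsilon_\ell=r/\ell^2$. Obtain $z_\ell$ by rounding each coordinate of $x^{(\ell-1)}$ to the nearest multiple of $\varepsilon_\ell/\sqrt n$.
2. Let $\Theta_\ell,\beta_\ell,h_\ell$ be given by (3.19), with $(\mu,\kappa,G,\varepsilon)$ replaced by $(L,3,4G,\varepsilon_\ell)$. Let $k_\ell$ be the corresponding value of $k_0$.
3. Starting from $x^{(\ell-1)}$, make $k_\ell$ steps of Algorithm 1 with these parameters for the mapping
$$F^\ell(x)=F(x)+2L(x-z_\ell).$$
Call the last point $x^{(\ell)}$.

---

Each player needs only its own block of $z_\ell$. The schedule is fixed in advance, so the players share a clock but exchange no messages.

**Theorem 3.7.** *Suppose that (A1) and (A2) hold and that $F$ is pseudo monotone. Then Algorithm 2 has the following properties.*

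*(a) Almost surely, the sequence of all its iterates converges to a variational equilibrium, and hence to a solution of (1.1).*

*(b) With probability at least $1-\delta$,*
$$\sum_{\ell\ge1}\operatorname{gap}(x^{(\ell)})^2\le80\,G^2D^2.$$
*On this event, for every $0<\varepsilon\le GD$, an $\varepsilon$-equilibrium is visited within*
$$O\Big(n^4\Lambda^2\Big(\frac G{Lr}\Big)^2\Big(\frac{GD}\varepsilon\Big)^{10}\log^2\frac{\Theta_1GD}\varepsilon\Big)$$
*steps.*

*Proof.* The mapping $F^\ell$ is $L$-strongly monotone and satisfies (A2) with constants $3L$ and $4G$. Let $y_\ell$ be its variational equilibrium. Call stage $\ell$ *good* if

$$\|x^{(\ell)}-y_\ell\|\le\varepsilon_\ell\tag{3.21}$$

and every iterate $x$ produced in the stage satisfies

$$\|x-y_\ell\|^2\le C\Big(\ell\varepsilon_\ell^2+\frac GL\big(\|z_\ell-y_\ell\|+\varepsilon_\ell\big)\Big).\tag{3.22}$$

We first show that, for a suitable absolute constant $C$, stage $\ell$ is good with probability at least $1-3/\Theta_\ell$.

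Conditionally on $z_1,\dots,z_\ell$, the stage is a run of Algorithm 1 for a fixed mapping. Let $H_\ell$ be the value of $H$ for the conditional law of its starting point. The exponent $s=\theta^2/9$ is the same in every stage. Let $\pi_\ell$ be the probability of the observed sequence $(z_1,\dots,z_\ell)$, with $\pi_0=1$, and put $\lambda_\ell=n\log(D/h_\ell)$.

Revealing $z_\ell$ increases $H$ by at most $(p/s)\log(\pi_{\ell-1}/\pi_\ell)$. By Lemma 3.4(c), running the stage cannot raise $H$ above $\max\{H_\ell,9C_2\lambda_\ell\}$. Since $\Theta_\ell$ and $\lambda_\ell$ increase with $\ell$, induction gives
$$H_\ell\le n\log\Theta_\ell+9C_2\lambda_\ell+\frac ps\log\frac1{\pi_\ell}.$$

Each coordinate of $z_\ell$ has at most $\sqrt nD/\varepsilon_\ell+2\le\Theta_\ell$ possible values. There are thus at most $\Theta_\ell^{n\ell}$ possible sequences, and $\pi_\ell\ge\Theta_\ell^{-n\ell-1}$ with probability at least $1-1/\Theta_\ell$. In that case, by (3.20) and for large $A$,
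$$H_\ell\le Cn\ell\log(A\Theta_\ell)\le\ell\,\beta_\ell L\varepsilon_\ell^2\le16\beta_\ell G^2/L.$$

The last quantity is the value of $\Gamma^2$ for this stage. Lemma 3.4(b) with $\zeta=\log\Theta_\ell$ gives (3.21), except with probability $1/\Theta_\ell$. Next, apply Lemma 3.4(a) with
$$R=\|z_\ell-y_\ell\|+\varepsilon_\ell,\qquad\zeta=\log(k_\ell\Theta_\ell).$$
By (3.20) and a union bound over the $k_\ell$ steps, (3.22) holds except with probability $1/\Theta_\ell$. This proves the claim.

Since $\Theta_\ell\ge8\ell^2/\delta$, we have $\sum_\ell3/\Theta_\ell<\delta$. All stages are therefore good with probability at least $1-\delta$. By the Borel–Cantelli lemma, almost surely all but finitely many are good.

Let $x^*$ be any variational equilibrium for $F$. Pseudo monotonicity gives $\langle F(y_\ell),y_\ell-x^*\rangle\ge0$, and the definition of $y_\ell$ gives $\langle F^\ell(y_\ell),x^*-y_\ell\rangle\ge0$. Adding these, we get $\langle y_\ell-z_\ell,x^*-y_\ell\rangle\ge0$, that is,
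$$\|y_\ell-x^*\|^2\le\|z_\ell-x^*\|^2-\|z_\ell-y_\ell\|^2.$$
In a good stage, $\|z_{\ell+1}-y_\ell\|\le2\varepsilon_\ell$. Hence

$$\|z_{\ell+1}-x^*\|^2\le\|z_\ell-x^*\|^2-\|z_\ell-y_\ell\|^2+6D\varepsilon_\ell.\tag{3.23}$$

The definition of $y_\ell$ also gives

$$\operatorname{gap}(y_\ell)\le2LD\,\|z_\ell-y_\ell\|\le2G\,\|z_\ell-y_\ell\|.\tag{3.24}$$

To prove (a), consider a run in which all late stages are good. Since $\sum_\ell\varepsilon_\ell<\infty$, inequality (3.23) shows that $\|z_\ell-y_\ell\|\to0$ and that $\|z_\ell-x^*\|$ converges for every variational equilibrium $x^*$. Let $\bar x$ be a cluster point of $\{y_\ell\}$. By (3.24), $\bar x$ is a variational equilibrium. Taking $x^*=\bar x$, we conclude that $z_\ell\to\bar x$ and $y_\ell\to\bar x$. The right side of (3.22) tends to zero, so all the iterates converge to $\bar x$.

To prove (b), suppose that every stage is good. Summing (3.23) gives $\sum_\ell\|z_\ell-y_\ell\|^2\le9D^2$. The gap is $2G$-Lipschitz, so (3.21) and (3.24) give
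$$\operatorname{gap}(x^{(\ell)})\le2G\big(\|z_\ell-y_\ell\|+\varepsilon_\ell\big).$$
The squares of these terms sum to at most $80G^2D^2$. Thus one of the first $\lceil80(GD/\varepsilon)^2\rceil$ stages ends at an $\varepsilon$-equilibrium. By Theorem 3.5,
$$k_\ell=O\big(n^4\Lambda^2(G/(Lr))^2\,\ell^4\log^2\Theta_\ell\big).$$
Summing over these stages completes the proof. □

**Remark 3.8.** The proof of Theorem 3.7(b) uses pseudo monotonicity only to obtain one point $x^*\in X$ with $\langle F(y),y-x^*\rangle\ge0$ for all $y\in X$. That part therefore holds whenever such a point exists.

## 4. Examples

We first revisit Harker's problem [2], which is also the first test problem in [4].

**Example 4.1.** Let $X=\{(a,b)\in[0,10]^2:\ a+b\le15\}$ and
$$F(a,b)=\Big(2a+\tfrac83b-34,\ \ 2b+\tfrac54a-\tfrac{97}4\Big).$$
The equilibria are $(5,9)$ and the points of the segment from $(9,6)$ to $(10,5)$.

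Here $\bigcap_xK(x)=[0,5]^2$ and $\bigcup_xK(x)=[0,10]^2$. On $[0,5]^2$ we have $F_1\le10+\frac{40}3-34<0$. Testing a point $(a,b)$ of this square against $y=(10,b)$ shows that it is not in $S^*$. Hence $S^*=\emptyset$, and the convergence theorems of [4] do not cover this problem, although it is stated there to satisfy their assumptions.

The symmetric part of the Jacobian of $F$ has smallest eigenvalue $1/24$, and $F(5,9)=0$. Theorems 3.5 and 3.7 therefore apply. In particular, Algorithm 2 converges almost surely to $(5,9)$, even from a small square next to the other equilibria.

The next example shows that the order $\varepsilon^{-2}$ in Theorem 3.5 cannot be improved for short steps, even if the parameters vary with $k$.

**Example 4.2.** Let
$$X=\{(a,b):\ -2\le a+b\le0,\ |a-b|\le1\},\qquad F(a,b)=(a-3,\ b-3).$$
The variational equilibrium is $x^*=0$. Run Algorithm 1 from any starting point with a density, using any deterministic sequence of parameters with $\beta_kh_k\le1$ and $h_k\le1/8$. This includes the choice (3.19). We claim that there is $c>0$, depending only on the starting law, such that
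$$\mathbb{E}\|x_k-x^*\|^2\ge\frac c{k+1}\quad\text{for all }k.$$

Put $g=a-b$, and let $g^+$ be its value after one step with parameters $\beta,h$.

Suppose first that $|g|\le1/2$. The constraint $|a-b|\le1$ is then out of reach, so the interval $I$ has the same law for both players. Their moves change $g$ by $+t$ and $-t$, respectively. The exponents of their densities on $I$ have slopes that differ by $\beta|g|$. The derivative of the mean of $t$ with respect to the slope is its variance, which is at most $h^2$. Hence, given the current point,
$$|\mathbb{E}(g^+-g)|\le\beta h^2|g|\le h|g|.$$
With probability at least $1/2$, the interval $I$ has length at least $h/2$. The density on $I$ varies by a factor of at most $e^5$. Therefore $\mathbb{E}(g^+-g)^2\ge c_1h^2$ for an absolute constant $c_1\in(0,1]$.

If $|g|>1/2$, then $|g^+-g|\le h$ gives $(g^+)^2\ge(1-4h)g^2$, and also $c_1h^2\le hg^2$.

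Combining the two cases, the numbers $m_k=\mathbb{E}g_k^2$ satisfy
$$m_{k+1}\ge(1-5h_k)m_k+c_1h_k^2\ge\max\Big\{\frac38m_k,\ m_k-\frac{25}{4c_1}m_k^2\Big\}.$$
Considering the cases $m_k\le2c_1/25$ and $m_k>2c_1/25$ separately, we get $1/m_{k+1}\le1/m_k+34/c_1$. Since $m_0>0$ and $\|x\|^2\ge g^2/2$, the claim follows.

Conversely, Theorem 3.5 with $\delta=\varepsilon^2/D^2$ gives a mean square error of at most $2\varepsilon^2$ after $\widetilde O(\varepsilon^{-2})$ steps. The two bounds agree up to logarithms.

## 5. Conclusion

For Lipschitz pseudo monotone games on a shared convex body in $\mathbb{R}^n$, feasible random moves of one coordinate at a time converge to an equilibrium with a polynomial rate. Each player needs only its own gradient, its own current feasible set, one remembered action and a schedule agreed in advance. The set $S^*$ may be empty, and neither continuity of $K$ nor strict monotonicity is required. In strongly monotone games the rule needs no memory, and its order in $\varepsilon$ is sharp for short steps, up to logarithms.

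The results require a finite dimension, a shared constraint with nonempty interior and a random starting point with bounded density. They do not cover infinite-dimensional strategy spaces or constraints that differ between players. The other exponents, particularly the one in Theorem 3.7(b), have not been optimized.

## References

[1] Rosen JB. Existence and uniqueness of equilibrium points for concave n-person games. Econometrica. 1965;33(3):520-34.

[2] Harker PT. Generalized Nash games and quasi-variational inequalities. Eur J Oper Res. 1991;54(1):81-94.

[3] Zhang J, Qu B, Xiu N. Some projection-like methods for the generalized Nash equilibria. Comput Optim Appl. 2010;45(1):89-109.

[4] Dechboon P, Kumam P, Chaipunya P. An inertial projection-like method for solving a generalized Nash equilibrium problem. Science & Technology Asia. 2022;27(3):109-20.

[5] Van NTT, Strodiot JJ, Nguyen VH, Vuong PT. An extragradient-type method for solving nonmonotone quasi-equilibrium problems. Optimization. 2018;67(5):651-64.

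[6] Facchinei F, Fischer A, Piccialli V. On generalized Nash games and variational inequalities. Oper Res Lett. 2007;35(2):159-64.

[7] Facchinei F, Pang JS. Finite-dimensional variational inequalities and complementarity problems. New York: Springer; 2003.

[8] Tatarenko T, Kamgarpour M. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112; 2025.

[9] Yin SA. Distributed GNEP algorithms without multiplier sharing and applications to multi-robot coordination and contextual bandit-based active learning. arXiv:2606.00759; 2026.

[10] Tatarenko T, Latafat P, Bemporad A. A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints. arXiv:2611.10172; 2026.

[11] Sachs S, Hadiji H, van Erven T, Staudigl M. An online feasible point method for benign generalized Nash equilibrium problems. arXiv:2410.02400; 2024.

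[12] Blume LE. The statistical mechanics of strategic interaction. Games Econ Behav. 1993;5(3):387-424.

[13] Narayanan H, Srivastava P. On the mixing time of coordinate hit-and-run. arXiv:2009.14004; 2020.

[14] Laddha A, Vempala S. Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. arXiv:2009.11338; 2020.

[15] Narayanan H, Rajaraman A, Srivastava P. Sampling from convex sets with a cold start using multiscale decompositions. arXiv:2211.04439; 2022.

[16] Kook Y, Vempala SS. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878; 2026.

[17] Kalai AT, Vempala S. Simulated annealing for convex optimization. Math Oper Res. 2006;31(2):253-66.

[18] Nash J. Continuity of solutions of parabolic and elliptic equations. Amer J Math. 1958;80(4):931-54.

[19] Davies EB. Explicit constants for Gaussian upper bounds on heat kernels. Amer J Math. 1987;109(2):319-33.

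[20] Guo MZ, Papanicolaou GC, Varadhan SRS. Nonlinear diffusion limit for a system with nearest neighbor interactions. Comm Math Phys. 1988;118(1):31-59.

[21] Rockafellar RT. Monotone operators and the proximal point algorithm. SIAM J Control Optim. 1976;14(5):877-98.

[22] Liu M, Rafique H, Lin Q, Yang T. First-order convergence theory for weakly-convex-weakly-concave min-max problems. J Mach Learn Res. 2021;22(169):1-34.

[23] Boucheron S, Lugosi G, Massart P. Concentration inequalities: a nonasymptotic theory of independence. Oxford: Oxford University Press; 2013.

[24] Latała R, Oleszkiewicz K. Between Sobolev and Poincaré. In: Geometric aspects of functional analysis. Lecture Notes in Math, Vol. 1745. Berlin: Springer; 2000. p. 147-68.

[25] Evans LC, Gariepy RF. Measure theory and fine properties of functions. Revised ed. Boca Raton: CRC Press; 2015.
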